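# Deterministic Stateless Algorithms for Online Covering: A Tight Bound for Linear Cost and Fixed Δ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koufogiannakis and Young gave two Δ-competitive algorithms for online MONOTONE COVERING, where each constraint involves at most Δ variables. One is deterministic. The other is *stateless*: it remembers nothing but its current solution. This paper shows that the two properties cannot be combined, and determines the loss for linear cost and fixed Δ.

Consider $n$ variables with values in $\{0,1\}$ and a cost function known in advance. Every deterministic stateless algorithm has competitive ratio $\Omega(\sqrt{\log n/\log\log n})$, even for weighted VERTEX COVER ($\Delta=2$). For linear cost and arbitrary monotone constraints, a deterministic stateless algorithm achieves ratio $O(\Delta\sqrt{\log n/\log\log n})$. So the lower bound is tight for every fixed $\Delta\ge2$. For non-decreasing submodular cost, ratio $O(\Delta\log^2 n)$ is achievable. Both upper bounds are information-theoretic, and both use purchased variables as a write-once memory.

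## 1 Introduction

Memory and randomness are basic resources for an online algorithm, and one can often replace the other [10]. What can be done with neither? For weighted caching, no competitive ratio is possible [4]. Covering is different. Purchases are permanent, so the solution itself holds a partial record of the past.

Koufogiannakis and Young [9] raise the issue by giving two Δ-competitive algorithms for online monotone covering. Their greedy algorithm (Alg. 1 of [9]) is deterministic, but keeps a hidden fractional value for each variable. Their stateless algorithm (Thm. 7 of [9]), which generalizes Pitt's vertex-cover algorithm (see [1]), replaces these values by coin flips. We show here that derandomizing the stateless algorithm costs an unbounded factor. For weighted vertex cover that factor is exactly $\Theta(\sqrt{\log n/\log\log n})$.

| problem | algorithm | competitive ratio | where |
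|---|---|---|---|
| submodular cost | deterministic | $\Delta$ | [9] |
| submodular cost | stateless, randomized | $\Delta$, in expectation | [9] |
| VERTEX COVER | any | at least $2$ | [12] |
| weighted VERTEX COVER | deterministic, stateless | $\Omega(\sqrt{\log n/\log\log n})$ | §2, new |
| linear cost | deterministic, stateless | $O(\Delta\sqrt{\log n/\log\log n})$ | §4, new |
| submodular cost | deterministic, stateless | $O(\Delta\log^2n)$ | §5, new |

**Fig. 1.** Online covering with $n$ variables in $\{0,1\}$.

Formally, let $V$ be a set of $n\ge4$ variables. A solution is the set $X\subseteq V$ of variables *bought*. The cost $c:2^V\to\mathbb R_+$ is non-decreasing and submodular, with $c(\emptyset)=0$. It is *linear* if $c(X)=\sum_{v\in X}c_v$. A constraint is a non-empty, upward-closed family $S\subseteq 2^V$ that depends only on a set $\mathsf{vars}(S)$ of at most Δ variables. For vertex cover, each constraint is an edge.

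The algorithm knows $V$, $c$ and Δ, and starts with $X=\emptyset$. When $S$ arrives, it must replace $X$ by some $X'\supseteq X$ with $X'\in S$. It is **deterministic and stateless** if $X'$ is a function of $(X,S)$. It may buy variables outside $\mathsf{vars}(S)$, and its computation during one response is unrestricted. An algorithm *with $s$ bits* also keeps $s$ rewritable bits between constraints. The competitive ratio is the worst case of $c(X)/\mathsf{opt}$. (An additive constant independent of $c$ would change nothing, by scaling.) Logarithms are base 2.

Section 2 proves the lower bound. It also shows that the guarantee of Thm. 7 of [9] cannot be strengthened from "in expectation" to "with high probability".

Section 3 describes two ways to store information in a solution. Section 4 uses them to match the lower bound. The main obstacles are that constraints can force purchases inside the storage, and that the storage can be spread thinly over many cost scales.

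Section 5 treats submodular cost. Section 6 relates the algorithms to the greedy method and lists what remains open.

**Related work.** Tang and Zhang [12] show that ratio 2 is optimal for online vertex cover with edge arrivals, even with memory and randomization. Doron-Arad and Naor [5] show that unweighted online set cover with $m$ sets and $\mathrm{poly}(m)$ memory has randomized ratio $\Omega(m/\log m)$. Their constraints involve many variables. Indeed, no lower bound for unit costs can exceed Δ, because buying every variable of each unmet constraint is deterministic, stateless and Δ-competitive. We know of no earlier lower bound above Δ, and no polylogarithmic upper bound, for deterministic stateless weighted covering with fixed Δ.

Several tools here are borrowed. Reusing write-once storage over successive generations goes back to Rivest and Shamir [11]. Our counters are relatives of Bloom filters [2] and expander-based membership schemes [3]. The ledgers use Gilbert's greedy codes [6]. Section 5 uses maximal tight sets in the spirit of Iwata and Nagano [8], and the monotonicity of parametric minimizers [13]. For background on submodular functions see [7].

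## 2 The Lower Bound for Vertex Cover

**Theorem 1.** *Let $w\ge2$ and $s\ge0$ be integers. Let $L=w^2$, $q=w(2L)^L2^{(s+1)w}$ and $n\ge L+q$. Give $L$ vertices cost 1 and the others cost $w$. For every deterministic algorithm with $s$ bits, some bipartite input has $\mathsf{opt}\le2w$ while the algorithm pays at least $w^2$. Hence the competitive ratio is*
$$\Omega\Big(\min\Big\{\sqrt{\tfrac{\log n}{\log\log n}},\ \tfrac{\log n}{s+1}\Big\}\Big).$$

*Proof.* The adversary grows a star with an expensive center. Whenever the algorithm is ready to buy an expensive vertex, the adversary offers a decoy instead. The algorithm cannot afford enough cheap vertices to record which center is the real one.

Call the vertices of cost 1 *light* and the others *heavy*. A *configuration* $\gamma$ consists of $X$ and the memory contents. It is *final* if $c(X)\ge L$. Otherwise some light vertex is unbought; let $l(\gamma)$ be the first. To *probe* $h$ is to present the edge $\{l(\gamma),h\}$, where $h$ is unbought and among the first $q$ heavy vertices. A non-final configuration is *armed* if some probe makes the algorithm buy a heavy vertex. Fix one such probe and call it the *decoy*.

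The adversary keeps a configuration $\gamma$ and a pool $P$ of unbought heavy vertices. Initially $P$ holds the first $q$ heavy vertices. Each round has two parts.

*Part 1.* For each $h\in P$, consider probing $h$ repeatedly from $\gamma$, zero or more times, until the configuration is armed or final. Each such probe buys at least one light vertex and no heavy vertex, so the process ends. The end configuration is determined by the memory contents and the set of newly bought light vertices.

Give an end configuration with $j$ new light vertices the weight $2^{-(s+1)}(2L)^{-j}$. There are at most $2^sL^j$ such configurations, so the weights sum to at most 1. Hence some end configuration is reached by a fraction of $P$ at least equal to its weight. Move to that configuration, and keep only those members of $P$. If it is final, stop.

*Part 2.* Present the decoy. If the resulting configuration is final, stop. Otherwise remove the newly bought heavy vertices from $P$ and begin another round.

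Each decoy buys a heavy vertex, so there are at most $w$ rounds. The values of $j$ sum to at most $L$. A non-final configuration has at most $w-1$ bought heavy vertices, so Part 2 removes at most $w-1$ vertices in total. Therefore, at all times,
$$|P|\ \ge\ q\,2^{-(s+1)w}(2L)^{-L}-(w-1)\ =\ 1 .$$

Take $h$ in the last pool. Form the input from $h$'s probes in each round, each followed by that round's decoy, if any. On this input the algorithm reaches a final configuration and pays at least $w^2$. The vertex $h$ and the light endpoints of the decoys form a cover of cost at most $2w$.

Finally, $\log(L+q)=O(w^2\log w+(s+1)w)$, which gives the asymptotic bound. □

The algorithms of [9] raise only variables of the current constraint. Under that restriction the loss is polynomial.

**Corollary 1.** *A deterministic stateless algorithm for weighted vertex cover that buys only endpoints of the current edge has ratio $\Omega(\sqrt n)$.*

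*Proof.* Each probe in Part 1 buys exactly $l(\gamma)$. So all members of $P$ reach the same end configuration, and $q=w$ suffices. □

**Corollary 2.** *Suppose a randomized stateless algorithm for weighted vertex cover, using fresh coins for each edge, pays at most $R\cdot\mathsf{opt}$ with probability at least $1-1/n$ on every fixed input. Then $R=\Omega((\log n/\log\log n)^{1/3})$.*

*Proof.* Sample the response to every pair $(X,S)$ independently in advance. This gives a deterministic stateless algorithm, so Thm. 1 with $s=0$ supplies a bad input.

Every edge of that input is uncovered on arrival, so there are at most $L$ edges. The input is specified by $h$, the heavy endpoints of at most $w$ decoys, and a light endpoint and a decoy flag for each edge. So there are at most $N=q^{w+1}(2L+1)^L=2^{O(w^3\log w)}$ possible inputs.

Hence, for one fixed input with $\mathsf{opt}\le2w$, with probability at least $1/N$, every edge is uncovered on arrival and the cost is at least $w^2$. On such runs $X$ never repeats, so this event has the same probability with fresh coins. Choose $w$ maximal with $N<n$. □

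## 3 Storing Information in the Solution

A *cell* is a variable used for storage. Write $a^+=\max(a,0)$.

**Counters.** Let $A$ be a set of $L$ cells, and let $J,g$ be positive integers. A *history* is a sequence of disjoint *generations* $X_1,\dots,X_J\subseteq A$. Each has at most $g$ cells, and $X_{j+1}$ is empty unless $X_j$ is *complete*, meaning $|X_j|=g$. As cells are bought, they join the first incomplete generation. The history is *full* when it has $Jg$ cells.

For each variable $v$ and each $j$, fix an ordering $\pi_{v,j}$ of $A$. Delete $X_1,\dots,X_{j-1}$ from $\pi_{v,j}$, and let $p_{v,j}$ be the length of the longest remaining prefix contained in $X_j$. The *counter* of $v$ is $p_v=\sum_jp_{v,j}$.

To *advance* $v$, buy the first unbought cell of $\pi_{v,j}$, where $X_j$ is the first incomplete generation. This raises $p_v$ by at least 1. No purchase lowers any counter. The next lemma says that counters cannot be inflated much, whichever cells are bought.

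**Lemma 1.** *Suppose $g\le L/(8J)$. Let thresholds $\tau_v\ge2$, for $v$ in a set $U$, satisfy $\sum_{v\in U}2^J(4J)^{1-\tau_v/2}\le L/2$. Then there are orderings such that every history, of any size $m$, satisfies*
$$\sum_{v\in U}(p_v-\tau_v)^+\le10m .$$

*Proof.* Choose the orderings independently and uniformly. Fix a history of size $m\ge1$. Let $a=\min(m,g)$, $\alpha=2a/L\le1/(4J)$ and $z=\alpha^{-1/2}$.

At least $L/2$ cells survive each deletion, and $|X_j|\le a$. So $\Pr[p_{v,j}\ge k]\le\alpha^k$, and $E[z^{p_{v,j}}]\le\sum_{k\ge0}\alpha^{k/2}\le2$. Hence
$$E\big[z^{(p_v-\tau_v)^+}\big]\le1+2^J\alpha^{\tau_v/2}\le\exp\big(\alpha\,2^J(4J)^{1-\tau_v/2}\big).$$
The product over $v\in U$ is at most $e^{\alpha L/2}\le e^m\le\alpha^{-m}$. By Markov's inequality, the history violates the claim with probability at most $\alpha^{4m}$.

Since $\lceil m/g\rceil/m\le2/a$, the number of histories of size $m$ is at most
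$$\tbinom Lm\lceil m/g\rceil^m\le(2eL/a)^m=(4e/\alpha)^m\le\alpha^{-3m}.$$
So some history fails with probability at most $\sum_{m\ge1}4^{-m}<1$. □

**Ledgers.** A ledger holds one bit string and protects it against *outside* purchases, meaning those not made by its own repair procedure. Let $b$ be a positive multiple of 4. A ledger of *width* $b$ is a sequence of blocks, each with $2^b$ cells. For now the sequence is infinite.

**Lemma 2.** *There are a rule for reading a ledger from its bought cells, and a repair procedure, with the following property. Suppose the intended message is initially empty and changes at most once, with final value $\mu$. Suppose there are $e$ outside purchases, at arbitrary times. Then after each repair the ledger reads the intended message. All repairs together touch only the first $16(\lceil|\mu|/b\rceil+e)$ blocks, and buy at most two cells in each.*

*Proof.* A block is *blank* if it has no bought cell. If it has exactly one, that cell is its *symbol*. Otherwise it is *spoiled*. Split the blocks into consecutive regions of sizes $1,2,4,\dots$. A region is *dead* if all its blocks are spoiled.

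For a region of size $r$, greedily choose words of $r$ symbols with pairwise Hamming distance greater than $r/2$. A ball of radius $r/2$ has at most $2^r2^{br/2}$ words, so we get at least $2^{br/4}$ words. Assign distinct ones to the non-empty strings shorter than $br/4$. Assign the all-blank word to the empty string.

The region reads a string if it differs from that string's word in at most $r/4$ blocks. At most one string qualifies. The ledger reads whatever its first non-dead region reads.

To repair, consider that region. If it reads the intended message, stop. If buying the message's symbols in the blank blocks would make it do so, buy them and stop. Otherwise spoil all its blocks and repeat.

A region of size $r$ can die only if $|\mu|\ge br/4$ or more than $r/4$ of its blocks contain outside purchases. So each dead region has $r\le4(|\mu|/b+e)$. Repairs touch only the initial run of dead regions and the region after it. If that run ends with a region of size $r$, these regions have fewer than $4r$ blocks. If the run is empty, repairs touch at most one block, and none when $\mu$ is empty. □

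For a finite ledger, treat missing blocks as blank. A repair *overflows*, and stops, if it would touch a missing block.

## 4 A Matching Algorithm for Linear Cost (Alg. 1)

**Theorem 2.** *For online monotone covering with $n$ variables in $\{0,1\}$ and linear cost, there is a deterministic stateless algorithm with competitive ratio $O(\Delta\sqrt{\log n/\log\log n})$.*

The algorithm uses the cheapest remaining variables to count how often each expensive variable appears in an unmet constraint. When those cheap variables run out, it copies the counts, rounded, to the next cost scale. Generations are needed only to gain the factor $\sqrt{\log\log n}$.

**Classes.** Buy the zero-cost variables at once. Round the other costs up to powers of two, which loses a factor of 2. Let $J$ be the smallest power of two with $J\ge J_0$ and $J^8\log J\ge\log n$, where $J_0\ge64$ is a large absolute constant. Put
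$$K=J^4=O\big(\sqrt{\log n/\log\log n}\big),\qquad\lambda=K^2\log J\ge\log n .$$

*Class* $\beta$ is the set $V_\beta$ of variables of cost $\beta$. The *active* class is the cheapest class not contained in $X$. Relative to $\beta$, a variable $v$ (and its class) is

- *cheap* if $c_v\le K\beta$;
- *near* if $K\beta<c_v\le KJ\beta$;
- *far* if $c_v>KJ\beta$.

**Counters for class $\beta$.** Use a set $A_\beta$ of $L=\lceil|V_\beta|/2\rceil$ cells of $V_\beta$. Call the class *crowded* if $L>K^2$ and some near class has at least $4^{K^2}L$ members. Use $J_\beta=J$ generations if it is crowded, and $J_\beta=1$ otherwise. Put $g=\lceil L/(16J_\beta)\rceil$. Give near variables threshold $\tau_v=8K^2$ and far variables threshold $\tau_v=8\lambda$.

The conclusion of Lemma 1 holds for the near and far variables in every case.

- If $L\le K^2$, then $p_v\le L\le\tau_v$, so any orderings work. In the remaining cases $g\le L/(8J_\beta)$.
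- If the class is crowded, the sum in the lemma is at most $n2^J(4J)^{1-4K^2}\le1$, because $n\le J^{K^2}$.
- Otherwise there are fewer than $4^{K^2}L\log J$ near variables, and they contribute at most $L/4$. The far variables contribute at most $2n\cdot4^{1-4\lambda}\le L/4$.

**Generation ledgers.** A crowded class must remember which cells belong to which generation. Divide every class into $J^2$ equal parts, ignoring the remainder. (This division is independent of that class's own storage.) A class is near for at most $\log J$ other classes, so it can reserve $J$ private parts for each of them.

A crowded class fixes one near class with at least $4^{K^2}L$ members, and uses its $J$ parts there as ledgers of width $K^2$. Each has at least $64L$ blocks. The intended message of ledger $j$ is empty until $X_j$ is complete. After that it is the $L$-bit indicator vector of $X_j$.

**Coupons and credit.** The cells of $V_\beta\setminus A_\beta$ form a ledger of width 4. It holds a list of *coupons*, each the $\lambda$-bit name of a far variable. The list is fixed when the class becomes active. A coupon for $v$ is worth $\theta_v(\beta)=\sqrt{KJ\beta\,c_v}$. If a near or far variable $v$ has $n_v$ coupons, define
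$$\mathsf{credit}(v)=n_v\,\theta_v(\beta)+(\beta/K)(p_v-\tau_v)^+ .$$
Summing a geometric series over the classes $\beta$ for which $v$ is far gives
$$\sum_\beta\theta_v(\beta)/c_v=\sum_\beta\sqrt{KJ\beta/c_v}\le3. \tag{1}$$

To *settle* class $\beta$, first append to its history any bought cells of $A_\beta$ not yet in it, stopping if the history fills. Then repair its ledgers. The class is *spent* if its history is full or a repair overflows.

```
stateless algorithm for linear cost                                  alg. 1
While X ∉ S, do the following step:
 1. Let β be the active class. Read its history and coupons from X.
    Compute credit(v) for each near or far v ∉ X.
 2. For each v ∈ vars(S) that was unbought at the start of the step:
      if v is cheap or credit(v) ≥ c_v/J, buy v;    ... a direct purchase
      otherwise advance v, K times.
    Settle after each direct purchase and each advance.
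    Leave line 2 as soon as class β is spent.
 3. While class β is spent:
      Buy all of V_β. If X = V, stop. Let β be the new active class.
      Give each far v ∉ X exactly ⌊credit(v)/θ_v(β)⌋ coupons,
      using the credits from line 1. Start an empty history and settle.
```

The algorithm is stateless. A settled class that is not spent has an unbought cell, so between steps $X$ identifies the active class. Its ledgers give the coupons and the complete generations. The remaining bought cells of $A_\beta$ form the current generation.

Let $\Phi$ be the sum, over all steps, of the value of $\beta$ in line 1. Thm. 2 follows from the next two lemmas.

**Lemma 3.** $\Phi=O(\mathsf{opt})$.

*Proof.* Let $X^*$ be an optimal solution. At the start of each step $X\notin S$ and $X^*\in S$, so some $v\in X^*\cap\mathsf{vars}(S)$ is unbought. Assign the step to $v$, and note that $\beta\le c_v$. We show that the steps assigned to $v$ contribute $O(c_v)$.

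At most one step per class makes that class spent. These steps contribute at most $2c_v$. At most one other step buys $v$ directly, and it contributes at most $c_v$. Call the remaining steps *ordinary*. Each starts with $\mathsf{credit}(v)<c_v/J$ and raises $p_v$ by at least $K$.

*Case 1: $v$ is near.* Suppose class $\beta$ has $t\ge1$ ordinary steps assigned to $v$. Before the last one, $p_v\ge(t-1)K$. Hence $(t-1)\beta-8K\beta<c_v/J$, so $t\beta\le c_v/J+9K\beta$. There are at most $\log J$ such classes, each with $K\beta<c_v$. Together they contribute $O(c_v)$.

*Case 2: $v$ is far.* After $t$ ordinary steps in class $\beta$, the counter term of the credit is at least $t\beta-8\lambda\beta/K$. Here $8\lambda\beta/K\le KJ\beta\le\theta_v(\beta)$. Converting credit to coupons on entering class $\beta$ loses less than $\theta_v(\beta)$. By (1), all these losses total at most $6c_v$.

Before the last such ordinary step, the credit is below $c_v/J$. So the earlier ones contribute at most $c_v/J+6c_v$, and the last contributes at most $c_v$. □

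**Lemma 4.** *Alg. 1 pays $O(\Delta K\Phi)$.*

*Proof.* Advances cost at most $\Delta K\Phi$. Let $D$ be the cost of direct purchases, and let $G$ be the cost of repairs to generation ledgers. Let $H=\sum_\beta\beta m_\beta$, where $m_\beta$ is the final size of the history of class $\beta$. Every cell in a history was bought in one of these three ways, so
$$H\le\Delta K\Phi+D+G. \tag{2}$$

*Direct purchases.* Let $\Gamma_v$ be the sum of $(\beta/K)(p_v-\tau_v)^+$ over the final histories of the classes for which $v$ is near or far. Coupons are rounded down, so $\mathsf{credit}(v)\le\Gamma_v$ at all times. Lemma 1 gives $\sum_v\Gamma_v\le10H/K$.

Cheap direct purchases cost at most $\Delta K\Phi$. Any other direct purchase has $c_v\le J\Gamma_v$. Thus
$$D\le\Delta K\Phi+10H/J^3. \tag{3}$$

*Generation ledgers.* While such a ledger is in use, its only outside purchases are direct ones. These ledgers are disjoint, and the cells within one ledger have equal cost. So the terms involving $e$ in Lemma 2 cost $O(D)$ in total.

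The message of a complete generation accounts for $O(L/K^2)$ cells, each of cost at most $KJ\beta$. Since $L\le16Jg$, that cost is $O(g\beta J^2/K)=O(g\beta/J^2)$. Thus
$$G=O(D)+O(H/J^2). \tag{4}$$

The constants in (2)–(4) are absolute. For large $J_0$, these inequalities give $H,D,G=O(\Delta K\Phi)$.

*Coupon ledgers.* Let $\mu_\beta$ be the coupon list of class $\beta$, and let $W=\sum_\beta\beta|\mu_\beta|$. A far variable has at most $\Gamma_v/\theta_v(\beta)$ coupons. Also $\lambda\beta/\theta_v(\beta)\le K\sqrt{KJ\beta/c_v}$. By (1),
$$W\le3K\sum_v\Gamma_v\le30H .$$
The outside purchases in coupon ledgers are direct purchases and generation-ledger repairs. So repairs to coupon ledgers cost $O(W+D+G)$.

*Buying spent classes.* There are three causes.

- If the history is full, then $|V_\beta|\le2L\le32m_\beta$. These classes cost $O(H)$.
- If the coupon ledger overflows after $e$ outside purchases, Lemma 2 gives $|V_\beta|=O(|\mu_\beta|+e)$. These classes cost $O(W+D+G)$.
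- If a generation ledger overflows, then $64L<16(L+e)$. So that ledger contains more than $L$ direct purchases, each of cost above $\beta$. These classes cost $O(D)$.

This accounts for every purchase. □

## 5 Submodular Cost (Alg. 2)

**Theorem 3.** *For online monotone covering with $n$ variables in $\{0,1\}$ and non-decreasing submodular cost, there is a deterministic stateless algorithm with competitive ratio $O(\Delta\log^2n)$.*

With submodular cost, which variables are cheap depends on earlier purchases. The proof rests on a dichotomy. Either the variables that can become cheap are affordable all together, or they supply enough cells for counters.

Buy and discard the variables of zero cost. Write $c(T\mid Z)=c(T\cup Z)-c(Z)$, and let $\ell=\max(40,\lceil\log n\rceil)$. A *budget* is a power of two $B$ for which $V_B=\{v:c(\{v\})\le B\}$ is non-empty. For each budget define
$$M=M_B=12\Delta\ell B,\qquad\mathrm{cl}_\varepsilon(Y)=\{v\in V_B:c(\{v\}\mid Y)\le\varepsilon\}.$$
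A *core* is a set $Y\subseteq V_B$ with $c(Y)\le M/2$.

**Lemma 5.** *There are sets $A_B\subseteq Z_B\subseteq V_B$ with $Z_{B/2}\subseteq Z_B$ and $c(Z_B)=O(\ell M_B)$, taking $Z_{B/2}=\emptyset$ for the first budget, such that the following holds. Each budget is either* trivial*, with $A_B=V_B$, or has a scale $\delta\le B$ for which*

*(a) $|A_B|=64M/\delta$;*

*(b) every set $T$ satisfies $|T\cap A_B|\le2c(T\mid Z_{B/2})/\delta$;*

*(c) every core $Y$ satisfies $c(\mathrm{cl}_{\delta/2}(Y)\mid Z_B)\le M$.*

*Proof.* The *scales* are $B2^{-\ell},\dots,B/2,B$. Start with $Z=Z_{B/2}$. For each scale $\varepsilon$ in increasing order, repeat the following while some core $Y$ has $c(\mathrm{cl}_\varepsilon(Y)\mid Z)>M$.

Add $Y$ to $Z$. Then add the missing members of $\mathrm{cl}_\varepsilon(Y)$ one at a time. Give each of these a *weight* equal to its marginal cost when added, which is at most $\varepsilon$.

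Halt as soon as, for some scale $\delta$, there are $64M/\delta$ variables with weight in $(\delta/2,\delta]$. These variables form $A_B$, and $Z_B=Z$.

Then (a) holds. By submodularity, $c(T\mid Z_{B/2})$ is at least the total weight of $T\cap A_B$, which gives (b). At the halt $\delta\le\varepsilon$. Also, $\varepsilon$ is not the first scale, where every closure of a core costs at most $M/2+B\le M$. So the loop for $\varepsilon/2$ has finished, which gives (c).

If the process never halts, then taking $Y=\emptyset$ and $\varepsilon=B$ shows that $c(V_B\mid Z)\le M$. In that case the budget is trivial, and $A_B=Z_B=V_B$.

The weights total at most $64M$ per scale, plus at most $B$ for weights below all scales. Each completed iteration adds weight greater than $M/2\ge c(Y)$, so the weights also pay for all cores but the last. Thus $c(Z_B\mid Z_{B/2})=O(\ell M_B)$. Sum over the budgets up to $B$. □

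For each non-trivial budget, put counters on $A_B$ using Lemma 1, with one generation, $g=4M/\delta$ and all thresholds equal to $\ell$. The hypothesis holds because $8n2^{-\ell}\le|A_B|/2$. With one generation, $p_v$ is just a prefix length determined by $X$. It stays defined, and can be advanced, even if a step takes the number of bought cells past $g$.

```
stateless algorithm for submodular cost                              alg. 2
While X ∉ S, do the following step:
 1. Let the phase B be the least budget with A_B ⊄ X.
    Let Q = (vars(S) ∩ V_B) − X.
 2. If B is trivial, or Q = ∅, or |X ∩ A_B| ≥ g: buy A_B and end the step.
 3. Let t_v = ⌊p_v/(2ℓ)⌋, and write t(Y) for the sum of t_v over Y.
    Let Y ⊆ V_B be the largest minimizer of c(Y) − (δ/2) t(Y).
 4. If some v ∈ Q − A_B lies in cl_{δ/2}(Y), buy the first one.  ... free step
 5. Otherwise buy Q ∩ A_B, and advance each v ∈ Q − A_B
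    2ℓ times.                                                    ... paid step
```

*Proof of Thm. 3.* Each step depends only on $(X,S)$ and buys at least one new variable.

*Free steps.* We have $t_v\le(p_v-\ell)^+/\ell$. So in line 3, Lemma 1 gives $t(V_B)\le10g/\ell$. Comparing $Y$ with $\emptyset$ gives $c(Y)\le(\delta/2)t(Y)\le20M/\ell\le M/2$. Thus $Y$ is a core.

Within a phase, $Y$ only grows. To see this, let $\phi$ and $\phi'$ be the objectives in line 3 at an earlier and a later step, with minimizers $Y$ and $Y'$. Submodularity and the growth of $t$ give
$$\phi'(Y\cup Y')-\phi'(Y')\le\phi'(Y)-\phi'(Y\cap Y')\le\phi(Y)-\phi(Y\cap Y')\le0 .$$
So $Y\cup Y'$ minimizes $\phi'$. (Taking $\phi'=\phi$ also shows that a largest minimizer exists.)

Hence the set $F_B$ bought in the free steps of phase $B$ lies in the closure of a single core. By (c), $c(F_B\mid Z_B)\le M_B$. All other purchases in the phase lie in $A_B$. Therefore, as long as all steps have had phase at most $B$,
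$$c(X\mid Z_B)\le M_B+M_{B/2}+\cdots\le2M_B. \tag{5}$$

*The last phase.* If $\mathsf{opt}=0$, no step occurs. Otherwise let $B$ be the least power of two with $B\ge\mathsf{opt}$, and let $X^*\subseteq V_B$ be optimal. We claim that no step has phase above $B$. Given the claim, (5) yields $c(X)\le c(Z_B)+2M_B=O(\Delta\ell^2\,\mathsf{opt})$.

If $B$ is trivial, a later phase requires $X\supseteq V_B\supseteq X^*$, and then no constraint is unmet. So suppose $B$ is non-trivial. By (5) and (b), earlier phases buy at most $2M/\delta$ cells of $A_B$. In every step of phase $B$, the set $Q$ contains some $v\in X^*$. We count the paid steps.

*Case 1: $v\in A_B$.* The step buys $v$. By (b), there are at most $2B/\delta$ such steps.

*Case 2: $v\notin A_B$.* Put $\eta=\delta/4$. The step is not free, so $c(\{v\}\mid Y)>2\eta$. The step raises $t_v$ by at least 1. Consider
$$\Psi(t)=\min_{T\subseteq X^*}\big[c(T)+\eta\,t(X^*\setminus T)\big],$$
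which is non-decreasing in $t$ and lies in $[0,B]$. We show that adding 1 to $t_v$ raises $\Psi$ by $\eta$.

Suppose not. Then the new minimum is attained by a set $T$ that contains $v$. Comparing $T$ with $T\cap Y$ under the old $t$, and using submodularity, gives
$$c(T\mid Y)\le c(T)-c(T\cap Y)<\eta\,t(T\setminus Y)+\eta .$$
Comparing $Y$ with $Y\cup T$ in line 3 gives $2\eta\,t(T\setminus Y)\le c(T\mid Y)$. Together these give $c(\{v\}\mid Y)\le c(T\mid Y)<2\eta$, a contradiction. So there are at most $B/\eta=4B/\delta$ steps in this case.

Each paid step buys at most $2\ell\Delta$ cells, and free steps buy none. Phase $B$ therefore adds at most $12\ell\Delta B/\delta=M/\delta$ cells. So $|X\cap A_B|\le3M/\delta<g$ throughout. Line 2 never applies in phase $B$, and the phase never ends. This proves the claim. □

## 6 Relation to the Greedy Method

The credits in Alg. 1 play the role of the hidden fractional values in the greedy algorithm of [9]. That algorithm records a small charge to an expensive variable for free. A deterministic stateless algorithm must pay to record which variable was charged.

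The form of the bound can be read from Thm. 1. To achieve ratio about $w$, the algorithm must single out a vertex of cost $w$ while spending about $w^2$. That spending conveys $O(w^2\log w)$ bits, and a name has $\log n$ bits. Thm. 2 shows that, for linear cost and fixed Δ, arbitrary constraints and many cost scales add only a constant factor.

Four questions remain open. The optimal dependence on growing Δ is not determined. For submodular cost and fixed $\Delta\ge2$, the ratio lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log^2n)$. The upper bounds do not cover larger variable domains. Finally, the orderings of Lemma 1 are not explicit, and we give no polynomial-time implementation of either algorithm.

## References

1. R. Bar-Yehuda. One for the price of two: A unified approach for approximating covering problems. *Algorithmica*, 27(2):131–144, 2000.
2. B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 13(7):422–426, 1970.
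3. H. Buhrman, P. B. Miltersen, J. Radhakrishnan, and S. Venkatesh. Are bitvectors optimal? *SIAM Journal on Computing*, 31(6):1723–1744, 2002.
4. M. Chrobak, H. Karloff, T. Payne, and S. Vishwanathan. New results on server problems. *SIAM Journal on Discrete Mathematics*, 4(2):172–181, 1991.
5. I. Doron-Arad and J. Naor. A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183, 2026.
6. E. N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal*, 31(3):504–522, 1952.
7. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
8. S. Iwata and K. Nagano. Submodular function minimization under covering constraints. In *IEEE Symposium on Foundations of Computer Science*, pages 671–680, 2009.
9. C. Koufogiannakis and N. E. Young. Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. In *International Colloquium on Automata, Languages and Programming*, 2009. Numbering here follows this version. Full version: arXiv:0807.0644.
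10. P. Raghavan and M. Snir. Memory versus randomization in on-line algorithms. *IBM Journal of Research and Development*, 38(6):683–707, 1994.
11. R. L. Rivest and A. Shamir. How to reuse a "write-once" memory. *Information and Control*, 55:1–19, 1982.
12. Z. G. Tang and Y. Zhang. A tight bound on online vertex cover under edge arrivals. arXiv:2608.04994, 2026.
13. D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.
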